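# Transforming generalized semi-infinite min-max problems with polynomial or tame data into ordinary ones without calmness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We transform generalized semi-infinite min-max problems with continuous data and nonempty lower level feasible sets into ordinary semi-infinite min-max problems with the same local minimizers, global minimizers and optimal value. No lower level multipliers, calmness or constraint qualification are assumed. For data definable in a polynomially bounded o-minimal structure, this is done by an explicit augmented Lagrangian with one additional decision variable and an unbounded index set. For polynomial data with integer coefficients, an equivalent polynomial problem is constructed in polynomial time, with polynomials encoded as arithmetic circuits. It has three additional decision variables, and its objective is a maximum over a compact set. The construction yields an asymptotic first-order optimality condition for polynomial data. For general $C^\infty$ data no such transformation exists.

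*AMS Mathematics Subject Classification:* 90C34, 90C47, 14P10.

*Key words and phrases:* Generalized semi-infinite min-max programming, augmented Lagrangian functions, local minimizers, Łojasiewicz inequality, first-order optimality conditions.

## 1. Introduction

We study the problem

$$(P)\qquad \min_{x\in R^n}\psi(x),\qquad \psi(x)=\sup_{y\in Z(x)}\phi(x,y),$$

where

$$Z(x)=\{y\in Y\mid f(x,y)\le0\},\qquad Y=\{y\in R^m\mid g(y)\le 0\},$$

and $\phi$, $f=(f^1,\dots,f^{r_1})$ and $g=(g^1,\dots,g^{r_2})$ are given functions. The set $Y$ need not be compact. A semi-infinite problem is called *ordinary* if its index set does not depend on the decision variables. We write $a_+=\max\{a,0\}$ and $R_{++}=(0,\infty)$. Minimizers are always required to have finite value.

Consider a problem whose decision vector consists of $x$ and finitely many other variables. We call it *equivalent* to (P) if the following hold.

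- **(E1)** The local minimizers of (P) are exactly the $x$-parts of its local minimizers, and its value at each local minimizer is $\psi(x)$.
- **(E2)** Its infimum equals $\inf\psi$.

Here "local" refers to neighborhoods in all the variables. Since a global minimizer is a local minimizer whose value is the infimum, (E1) and (E2) imply that the global minimizers correspond as well.

Known transformations of (P) into an ordinary problem require a regular lower level. A change of coordinates works under the linear independence constraint qualification [16]. Royset, Polak and Der Kiureghian [13] use a nondifferentiable exact penalty under calmness, and Polak and Royset [12] use the quadratic augmented Lagrangian. Zhang, Liu and Wang [20], whose Theorem 4 is our starting point, treat a class of augmented Lagrangians under their Condition (A) or (B); see also [17, 19]. Exactness of these Lagrangians forces the lower level to be calm (cf. [7]). Convex lower levels can be removed by Wolfe duality [6], and Hu and Nie [10] treat polynomial problems by a sequence of relaxations.

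There is a second difficulty. In [20], a local minimizer of the transformed problem yields one of (P) only if it is optimal against all values of the multiplier and the penalty parameter. Example 1 below shows that (E1) can fail even under Condition (B). A similar effect is known for bilevel programs [2, 5].

This paper removes both difficulties for tame data. Throughout, the data are continuous, the sets $Z(x)$ are nonempty, and $\psi\not\equiv+\infty$.

(1) For data definable in a polynomially bounded o-minimal structure, one explicit formula with an unbounded index set gives an equivalent ordinary problem (Theorem 3). This covers semialgebraic data, and real analytic data with compact $Y$. For merely continuous data the formula is exact wherever that of [20] is (Theorem 1).

(2) For polynomial data with integer coefficients, an equivalent ordinary min-max problem is constructed in polynomial time. Its objective is a maximum of polynomials over a compact set (Theorem 6). This is our main result. It covers problems for which no Lipschitz reformulation can reproduce $\psi$ pointwise (Example 3).

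(3) For the same data we obtain an asymptotic first-order condition that is necessary at every local minimizer and can hold on only finitely many levels of $\psi$ (Theorem 5).

The bound on the running time is essential in (2), since without it one could first solve (P) by quantifier elimination. The constants involved are very large, and we do not claim that stationary points are preserved. These are structural results rather than numerical methods.

Penalization through the Łojasiewicz inequality is classical; see Warga [18]. The work closest in technique is that of Schaefer and Štefankovič [14]. They use an effective Łojasiewicz inequality and repeated squaring to transform quantified sentences over the reals while preserving their truth value. The first step in the proof of Theorem 4 and the squaring chain in Corollary 1 follow their ideas. What is added here is the preservation of local minimizers and the removal of the resulting degenerate constraint.

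Section 2 introduces the augmented Lagrangian, and Section 3 proves the equivalence for tame data. Section 4 treats polynomial data and derives the optimality condition. Section 5 uses this condition to prove the main result.

## 2. Augmented Lagrangian function

**Assumption 1.** *The functions $\phi,f,g$ are continuous, $Z(x)\ne\emptyset$ for all $x$, and $\psi(x)<+\infty$ for some $x$.*

As in [20], let $\theta:R\to R$ be convex, $C^2$ and of superlinear growth, with $\theta(0)=\theta'(0)=0<\theta''(0)$. Then $\theta$ is strictly increasing on $[0,\infty)$, the ratio $\theta(a)/a$ is nondecreasing for $a>0$, and $\theta(a)\ge\kappa_0a^2$ on $[0,1]$ for some $\kappa_0>0$. The transformed objective of [20] is

$$\bar\psi(x,\lambda,c)=\sup_{y\in Y}\Big\{\phi(x,y)-\frac1c\sum_{k}\min_{\tau\ge cf^k(x,y)}\big(\lambda_k\tau+\theta(\tau)\big)\Big\}.\tag{1}$$

By [20, Theorems 2 and 3], Condition (A) at $x$ is equivalent to

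$$\psi(x)=\bar\psi(x,\bar\lambda,\bar c)\quad\text{for some }\bar\lambda\ge0,\ \bar c>0,\tag{2}$$

and Condition (B) implies (2).

We drop the multiplier and add an index variable $\sigma$. For $\eta=(y,\sigma)\in Y\times[1,\infty)$ and $c>0$, define

$$\tilde\phi(x,c,\eta)=\phi(x,y)-\frac1\sigma-e^{\sigma+\|y\|^2}\sum_k\theta\big(cf^k(x,y)_+\big),\qquad \tilde\psi(x,c)=\sup_{\eta}\tilde\phi(x,c,\eta).\tag{3}$$

The function $\tilde\phi$ is $C^1$ when the data are. We obtain the ordinary problem

$$(P_1)\qquad\min_{(x,c)\in R^n\times R_{++}}\tilde\psi(x,c).$$

**Theorem 1.** *Suppose that Assumption 1 holds. Then $\tilde\psi(x,c)\ge\psi(x)$ for all $x$ and $c>0$. If (2) holds at $x$, then equality holds for all large $c$.*

*Proof.* For the inequality, take $y\in Z(x)$ and let $\sigma\to\infty$.

Assume (2) with $\psi(x)$ finite. Fix $\eta$ and put $u_k=f^k(x,y)_+$. Choosing $\tau=\bar cu_k$ in (1) gives

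$$\phi(x,y)-\psi(x)\le\sum_k\big(\bar\lambda_ku_k+\theta(\bar cu_k)/\bar c\big).$$

Let $\Lambda=1+\sum_k\bar\lambda_k$ and $c\ge\max\{2,\bar c,2\Lambda^2/\kappa_0\}$. The terms $\bar\lambda_ku_k$ with $u_k\le1/(\Lambda\sigma)$ add up to at most $1/\sigma$. For the other $k$, monotonicity of $\theta(a)/a$ gives

$$\sigma\theta(cu_k)\ge c\kappa_0u_k/\Lambda\ge2\bar\lambda_ku_k.$$

It also gives $\theta(cu_k)\ge2\theta(\bar cu_k)/\bar c$ for all $k$. Hence $\phi(x,y)-\psi(x)\le1/\sigma+\sigma\sum_k\theta(cu_k)$, and so $\tilde\phi(x,c,\eta)\le\psi(x)$. □

The proof of [20, Theorem 4] uses only this inequality and this equality. Its conclusions therefore hold for $(P_1)$ under the same hypotheses. We now replace (2) by a condition on the class of the data.

**Condition (T).** *There is a polynomially bounded o-minimal structure on the real field in which $Y$ is definable, and in which the restrictions of $\phi$ and $f$ to $X\times Y$ are definable for every closed ball $X\subset R^n$.*

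Condition (T) holds for semialgebraic data, and for real analytic data when $Y$ is compact. We use two properties of such structures [8]. First, a definable function of one variable is bounded by a power of $R$ as its argument $R$ tends to $+\infty$. Second, a point in the closure of a definable set is the endpoint of a continuous definable curve that otherwise lies in the set (curve selection).

Let $M=\{(x,t)\in R^{n+1}\mid\psi(x)\le t\}$. This set need not be closed.

**Lemma 1.** *Suppose that Assumption 1 and Condition (T) hold. Let $S\subset M$ be compact and definable, and let $c_0>0$. Then there is $R_0$ such that $\tilde\phi(x,c,\eta)\le t$ whenever $(x,t)\in S$, $c\ge c_0$ and $\|\eta\|\ge R_0$.*

*Proof.* The inequality is clear outside the closed definable set

$$\Sigma=\{(x,t,\eta)\in S\times Y\times[1,\infty)\mid\phi(x,y)-1/\sigma\ge t\}.$$

On $\Sigma$ we have $\phi(x,y)>\psi(x)$, so $\nu=\max_kf^k(x,y)$ is positive. Consider the maximum of $\phi-t+1/\nu$ over the compact set $\Sigma\cap\{\|\eta\|\le R\}$, taken to be $0$ if that set is empty. It is finite and definable in $R$, hence at most $R^N$ for some $N\ge1$ and all large $R$.

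At points of $\Sigma$ with $\|\eta\|$ large we thus have $\phi-t\le\|\eta\|^N$ and $\nu\ge\|\eta\|^{-N}$. The penalty term in (3) is then at least $\kappa_0c_0^2e^{\|\eta\|-1}\|\eta\|^{-2N}$, which exceeds $\|\eta\|^N$ for large $\|\eta\|$. □

**Theorem 2.** *Suppose that Assumption 1 and Condition (T) hold. Then for every $x$ we have $\tilde\psi(x,c)=\psi(x)$ for all sufficiently large $c$.*

*Proof.* We may assume that $\psi(x)$ is finite. Apply Lemma 1 with $S=\{(x,\psi(x))\}$ and $c_0=1$. It remains to consider the compact set $\Sigma\cap\{\|\eta\|\le R_0\}$. There $\phi$ is bounded above and $\nu$ is bounded away from zero, so $\tilde\phi\le\psi(x)$ for large $c$. Theorem 1 gives the reverse inequality. □

## 3. Equivalent problem

We first show that the transformation (1) need not satisfy (E1).

**Example 1.** Let $\phi=y$, $f=(y-x^2,\,y+x^2)$, $Y=(-\infty,1]$ and $\theta(a)=a^2/2$. Then $\psi(x)=-x^2$, and Condition (B) of [20] holds at every $x$ with the multiplier $(0,1)$. Taking $y=0$ and $\tau=cf^k$ in (1) gives

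$$\bar\psi(x,\lambda,c)\ge(\lambda_1-\lambda_2)x^2-cx^4.$$

At $x=0$ and $\lambda=(1,0)$, the two minima in (1) are at least $cy$ and $0$, so $\bar\psi=0$. Thus $(0,(1,0),c)$ is a local minimizer of $\bar\psi$ for every $c>0$, although $0$ is the strict global maximizer of $\psi$.

We use the following observation repeatedly:

$$(\hat x,\hat t)\text{ locally minimizes }t\text{ on }M\iff \hat t=\psi(\hat x)\text{ and }\hat x\text{ is a local minimizer of (P)}.\tag{4}$$

The only point to check is that $x_j\to\hat x$ and $\psi(x_j)<\hat t$ give points $(x_j,\max\{\psi(x_j),\hat t-1/j\})$ of $M$ that converge to $(\hat x,\hat t)$.

**Theorem 3.** *Suppose that Assumption 1 and Condition (T) hold. Then $(P_1)$ is equivalent to (P).*

*Proof.* Theorems 1 and 2 give (E2). They also show that every local minimizer of (P) is the $x$-part of a local minimizer of $(P_1)$.

Conversely, let $(\hat x,\hat c)$ be a local minimizer of $(P_1)$ with value $\hat t$. Then $(\hat x,\hat t)\in M$. Suppose that this point does not locally minimize $t$ on $M$. By curve selection there is a continuous definable curve $(x(\tau),t(\tau))$ in $M$, $0\le\tau\le1$, that starts at $(\hat x,\hat t)$ and has $t(\tau)<\hat t$ for $\tau>0$. Fix $c>\hat c$. We claim that

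$$\tilde\psi(x(\tau),c)\le t(\tau)\quad\text{for all small }\tau>0.$$

Otherwise there are $\tau_j\to0$ and $\eta_j$ with $\tilde\phi(x(\tau_j),c,\eta_j)>t(\tau_j)$. By Lemma 1, applied to the image of the curve, the $\eta_j$ are bounded. A cluster point $\eta=(y,\sigma)$ satisfies $\tilde\phi(\hat x,c,\eta)\ge\hat t$. Hence $\phi(\hat x,y)>\hat t\ge\psi(\hat x)$, and $y\notin Z(\hat x)$. For such $y$, the function $\tilde\phi$ is strictly decreasing in $c$. So $\tilde\phi(\hat x,\hat c,\eta)>\hat t$, a contradiction.

Since $c$ can be arbitrarily close to $\hat c$, the claim contradicts the local minimality of $(\hat x,\hat c)$. Now (4) gives (E1). □

In general the additional variable cannot be avoided if $\psi$ is to be reproduced. A supremum of continuous functions is lower semicontinuous, while $\psi$ is not for $\phi=y$, $f=xy$, $Y=[0,1]$. The next two examples show further limits.

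**Example 2** (smoothness cannot replace tameness). Let $T(x)=1/j$ if $x=i/j$ in lowest terms with $j\ge1$, and let $T(x)=0$ for irrational $x$. The set $\{(x,y)\mid0\le y\le T(x)\}$ is closed. By Whitney's theorem it is the zero set of a $C^\infty$ function $f\ge0$; this device is used for bilevel problems in [4]. With $\phi=y$ and $Y=[0,1]$ we get $\psi=T$, whose global minimizers are the irrational numbers.

An ordinary min-max problem with a continuous integrand has a lower semicontinuous objective. If its domain is $\sigma$-compact, so is its set of global minimizers, and so is the projection of that set. By Baire's theorem the irrationals are not $\sigma$-compact. Hence no such problem is equivalent to (P).

**Example 3** (pointwise exactness excludes Lipschitz objectives). Let $\phi=y$, $f=y^4-x^2$ and $Y=[-1,1]$, so that $\psi(x)=\min\{\sqrt{|x|},1\}$. Suppose that $\psi(x)=\min_v\Psi(x,v)$ with each $\Psi(\cdot,v)$ locally Lipschitz. Fixing a minimizing $v$ at $x=0$ gives $\psi(x)=O(|x|)$, which is false. In particular, (2) fails at the minimizer $x=0$.

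So the identity in Theorem 2 cannot in general be obtained with a smooth integrand and a compact index set. We show next that, for polynomial data, equivalence can.

## 4. Polynomial data and first-order optimality conditions

**Assumption 2.** *Assumption 1 holds, and $\phi,f,g$ are polynomials with integer coefficients, given by arithmetic circuits of total size $s$.*

An arithmetic circuit is a list of additions, subtractions and multiplications that starts from the variables and the constant $1$. A list of monomials with binary coefficients can be converted into a circuit in polynomial time.

Since $\psi$ may take the value $+\infty$, Assumption 2 also covers feasible polynomial problems of the form $\min f_0(x)$ subject to $\phi_0(x,y)\le0$ for all $y$ with $f(x,y)\le0$. Take $\phi=f_0+\mu\phi_0$, with lower level variables $(y,\mu)$ and constraints $\mu\ge0$, $\mu f\le0$.

We call a first-order formula over $R$ *short* if its length, with polynomials written as circuits, is bounded by a fixed polynomial in $s$, and its number of quantifier blocks is bounded by an absolute constant. Closures, distances, infima and maxima of objects defined by short formulas are again so defined.

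An *exponent* is a number $E=2^{\pi(s)}$, where $\pi$ is a polynomial with natural coefficients that does not depend on the data. Repeated squaring computes $a^E$ by a circuit of polynomial size.

We use quantifier elimination in the following form [1, Theorem 14.16]. Consider a formula with blocks of $k_1,\dots,k_j$ quantified variables and $l$ free variables, whose integer polynomials have degree at most $d$ and bit size at most $b$. It is equivalent to a quantifier-free formula whose integer polynomials have degree $d^{O(k_1)\cdots O(k_j)}$ and bit size $b\,d^{O(k_1)\cdots O(k_j)O(l)}$. For a short formula both bounds are at most an exponent. The next two lemmas are standard consequences (cf. [15]).

**Lemma 2.** *Let $\mu:[2,\infty)\to R_{++}$ and a finite set $A\subset R$ be defined by short formulas. There is an exponent $E$, depending only on the bounds on these formulas, such that the following hold.*

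*(i) $\mu(R)\ge R^{-E}$ for all large $R$. Here the formula may contain real parameters.*

*(ii) If there are no parameters and $\mu$ is nonincreasing, then $\mu(R)\ge R^{-E}$ for all $R\ge2$.*

*(iii) If there are no parameters, then $A\subset[-2^E,2^E]$, and distinct points of $A$ are at least $2^{-E}$ apart.*

*Proof.* Eliminate the quantifiers and substitute the parameters. The graph of $\mu$ has empty interior. So each of its points is a zero of one of finitely many nonzero polynomials $\sum_ia_i(R)\mu^i$, whose degree $d$ is at most an exponent. After division by a power of $\mu$ we may assume $a_0\not\equiv0$. If $\mu(R)\le1$, then

$$|a_0(R)|\le\mu(R)\sum_{i\ge1}|a_i(R)|.$$

Hence $\mu(R)\ge R^{-d-1}$ for large $R$, which proves (i).

Without parameters, the coefficients are integers whose absolute values sum to at most $2^k$, where $k$ is an exponent. For $R\ge2^k$, the left side above is at least $1$ and the sum is at most $R^{d+1}$. Thus $\mu(R)\ge\mu(R^k)\ge R^{-k(d+1)}$ for all $R\ge2$, which proves (ii).

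In the same way, the points of $A$ and of $A-A$ are roots of nonzero integer polynomials with such coefficients. Cauchy's bounds for the roots give (iii). □

**Lemma 3.** *Let a closed set $S$ and continuous functions $U,V:S\to[0,\infty)$ be defined by short formulas, and suppose that $V(z)=0$ implies $U(z)=0$. There is an exponent $E$, depending only on the bounds on these formulas, such that the following hold.*

*(i) If $S$ is compact, there is $\rho\in(0,1]$ such that $U^E\le V$ wherever $U\le\rho$. Here real parameters are allowed, and $\rho$ may depend on them.*

*(ii) If there are no parameters, then $\min\{U(z),1\}^E\le(2+\|z\|^2)^EV(z)$ on $S$.*

*Proof.* The function

$$\mu(R)=\min\big(\{1\}\cup\{V(z)\mid z\in S,\ \|z\|\le R,\ U(z)\ge1/R\}\big)$$

is positive and nonincreasing. Let $U(z)>0$. For (i), apply Lemma 2(i) with $R=1/U(z)$. For (ii), apply Lemma 2(ii) with $R=(2+\|z\|^2)/\min\{U(z),1\}$. □

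We now describe $M$ by a single polynomial. For $u=(x,t)$ and $\eta=(x',y,b,b',\sigma)$ put

$$p(u,\eta)=\|x-x'\|^2+\sum_k\big(f^k(x',y)+b_k^2\big)^2+\sum_k\big(g^k(y)+b_k'^{\,2}\big)^2+\big(\sigma^2(\phi(x',y)-t)-1\big)^2 .$$

Then $u\in M$ if and only if $p(u,\eta)>0$ for all $\eta$.

Substitute $\eta=\xi'/\xi_0$ and evaluate the circuit with fractions. This gives $p=p_1/\xi_0^d$ with $d\ge1$, where $p_1$ and $\xi_0^d$ have circuits of polynomial size. Put $\xi=(\xi_0,\xi')$ and $Q(u,\xi)=\xi_0^dp_1$. The polynomial $Q$ is nonnegative, vanishes when $\xi_0=0$, and has degree at most two in $u$. If $B$ is the closed unit ball of the $\xi$-space, then

$$u\in M\iff Q(u,\xi)>0\ \text{ for all }\xi\in B\text{ with }\xi_0\ne0.\tag{5}$$

For an exponent $N$ and $z=(x,t,c)\in R^{n+2}$, let $G(z,\xi)=\xi_0^N-c\,Q(u,\xi)$. Consider the ordinary semi-infinite program

$$(P_2)\qquad\min\ t\quad\text{subject to}\quad G(z,\xi)\le0\ \text{ for all }\xi\in B.$$

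Denote its feasible set by $F$.

**Theorem 4.** *There is an exponent $N$ such that, whenever Assumption 2 holds, $(P_2)$ is equivalent to (P).*

*Proof.* We take $N$ larger than the exponents supplied by the two uses of Lemma 3 below. Neither of them involves $N$.

*Step 1: $F$ projects onto $M$.* If $(u,c)\in F$, then $c>0$, and $u\in M$ by (5). Conversely, let $u\in M$. Lemma 3(i), with parameter $u$, gives $\xi_0^N\le Q(u,\xi)$ on $B\cap\{|\xi_0|\le\rho\}$. On $B\cap\{|\xi_0|\ge\rho\}$, the function $Q(u,\cdot)$ has a positive lower bound. So $(u,c)\in F$ for large $c$. This proves (E2), and it shows that local minimizers of (P) lift to local minimizers of $(P_2)$.

Now let $(\hat u,\hat c)$ be a local minimizer of $(P_2)$. By (4), it suffices to show that $\hat u$ is not in the closure $X$ of $M^-=\{u\in M\mid t<\hat t\}$. Suppose that $\hat u\in X$.

*Step 2: a compact subset of $M$ containing a descent sequence.* Let $T=\operatorname{cl}(X\setminus M^-)$. Then $\hat u\in T$ and $X\setminus T\subset M^-$.

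The set $X\setminus T$ is dense in $X$. Indeed, suppose that an open ball $O$ satisfies $\emptyset\ne X\cap O\subset T$. Then the nonempty semialgebraic set $W=M^-\cap O$ lies in the closure of $\operatorname{cl}W\setminus W$. This is impossible, because $\operatorname{cl}W\setminus W$ has smaller dimension than $W$ and closure preserves dimension [3, Section 2.8].

Hence

$$\mu(R)=\max\{\operatorname{dist}(u,T)\mid u\in X,\ \|u-\hat u\|\le1/R\}$$

is positive. It has a short definition with parameter $\hat u$, so Lemma 2(i) gives $\mu(R)\ge R^{-E}$ for large $R$. The set

$$S_0=\{u\in X\mid\|u-\hat u\|\le1,\ \operatorname{dist}(u,T)\ge\|u-\hat u\|^E\}$$

is compact, has a short definition with parameter $\hat u$, and lies in $M^-\cup\{\hat u\}\subset M$. The maximizers defining $\mu(j)$ give points $u_j\in S_0\cap M^-$ with $u_j\to\hat u$.

*Step 3: lifting the sequence.* By (5), Lemma 3(i) applies on $S_0\times B$ with $U=|\xi_0|$ and $V=Q$. As $N$ exceeds its exponent, we can shrink $\rho$ so that $\xi_0^N\le\hat c\,Q(u,\xi)$ for $u\in S_0$ and $|\xi_0|\le\rho$. Fix $c>\hat c$. For $|\xi_0|\ge\rho$, feasibility of $(\hat u,\hat c)$ gives

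$$G(\hat u,c,\xi)\le(1-c/\hat c)\rho^N<0.$$

By uniform continuity, $G(u_j,c,\xi)\le0$ for these $\xi$ when $j$ is large. Hence $(u_j,c)\in F$ for large $j$. As $c$ can be arbitrarily close to $\hat c$, this contradicts local minimality. □

From now on $N$ is fixed. Let

$$V(z)=\max_{\xi\in B}G(z,\xi),\qquad\alpha^*=\inf\psi.$$

The function $V$ is continuous. It is nonnegative because $G(z,0)=0$, and $F=\{V=0\}$.

**Lemma 4.** *There is an exponent $K\ge2$ such that, under Assumption 2 and with $\omega(z)=(2+\|z\|^2)^{4K^2}$, the inequality*

$$(\alpha-t)_+^K\le\omega(z)V(z)\tag{6}$$

*holds (i) near every local minimizer of $(P_2)$, with $\alpha$ its value, and (ii) on all of $R^{n+2}$ with $\alpha=\alpha^*$, if $\alpha^*$ is finite.*

*Proof.* Put $U=(\alpha-t)_+$. For (i), apply Lemma 3(i) on a closed ball around the minimizer in which $t\ge\alpha$ on $F$.

For (ii), note that $\alpha^*$ has a short definition without parameters. Lemmas 2(iii) and 3(ii) give an exponent $E$ with

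$$\max\{U,1\}\le2^E+\|z\|\le(2+\|z\|^2)^{E+1},\qquad\min\{U,1\}^E\le(2+\|z\|^2)^EV.$$

Since $U=\min\{U,1\}\max\{U,1\}$, we obtain for $K\ge E$

$$U^K\le(2+\|z\|^2)^{K(E+1)+E}V\le\omega V.\qquad\square$$

In any Euclidean space, the map $\chi(\zeta)=2\zeta/(1+\|\zeta\|^2)$ sends both the whole space and the closed unit ball onto the closed unit ball. For $w=(z,\tau,\ell,\zeta^1,\dots,\zeta^{n+4})$, with $\tau\in R$, $\ell\in R^{n+4}$ and $\zeta^i$ in the $\xi$-space, define

$$H(w)=t+\frac1{1+\tau^2}+(1+\tau^2)^{K-1}\omega(z)\sum_{i=1}^{n+4}\chi(\ell)_i^2\,G\big(z,\chi(\zeta^i)\big),$$

$$e(w)=(1+\|w\|^2)\|\nabla H(w)\|^2.$$

Both functions are quotients of polynomials with positive denominators. Differentiating gate by gate shows that these polynomials have circuits of polynomial size.

Let $A_0$ be the set of real limits of $H(w_j)$ along sequences with $e(w_j)\to0$. These are the generalized critical values of $H$. By the theorem of Kurdyka, Orro and Simon [11], a $C^1$ semialgebraic function on a Euclidean space has only finitely many such values. Thus $A_0$ is finite.

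**Theorem 5.** *Suppose that Assumption 2 holds. If $\hat x$ is a local minimizer of (P), then there are points $w_j$, whose $x$-parts converge to $\hat x$, such that*

$$H(w_j)\to\psi(\hat x),\qquad(1+\|w_j\|)\nabla H(w_j)\to0.$$

*In particular, $\psi(\hat x)$ lies in the finite set $A_0$. If $\alpha^*$ is finite, then also $\alpha^*\in A_0$.*

*Proof.* For $v=(z,\tau)\in R^{n+3}$ put $\gamma=1+\tau^2$ and

$$J(v)=t+1/\gamma+\gamma^{K-1}\omega(z)V(z).$$

Every $\Delta\ge0$ satisfies $\Delta\le1/\gamma+\gamma^{K-1}\Delta^K$, as one sees by separating the cases $\gamma\Delta\le1$ and $\gamma\Delta>1$. Hence $J\ge\alpha$ wherever (6) holds.

We claim that in both cases, $\alpha=\psi(\hat x)$ and $\alpha=\alpha^*$, there are $v_j$ and $\varepsilon_j>0$ such that

$$J(v_j)\to\alpha,\qquad(1+\|v_j\|)\varepsilon_j\to0,\qquad v_j\text{ locally minimizes }J+\varepsilon_j\|\cdot-v_j\|.\tag{7}$$

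In the first case, lift $\hat x$ to a local minimizer $\hat z$ of $(P_2)$. Then $J\ge\alpha$ on $O\times R$ for a closed ball $O$ around $\hat z$, and $J(\hat z,j)\le\alpha+j^{-2}$. Ekeland's principle [9] on $O\times R$ gives $v_j$ within distance $j^{-1/2}$ of $(\hat z,j)$, with $\varepsilon_j=j^{-3/2}$. For large $j$ this point is interior, so (7) holds. Its $x$-part tends to $\hat x$.

In the second case $\inf J=\alpha^*$. Choose $v_j'$ with $J(v'_j)\le\alpha^*+1/j$. Ekeland's principle with radius $(1+\|v_j'\|)/2$ gives (7) with $\varepsilon_j=2/(j(1+\|v'_j\|))$.

Now $J$ is a maximum over $\xi\in B$ of smooth functions of $v$. By (7), Danskin's formula and separation, the convex hull of the active gradients at $v_j$ contains a vector of norm at most $\varepsilon_j$. By Carathéodory's theorem this vector is a convex combination, with weights $\lambda_i$, of the gradients at $n+4$ maximizers $\xi^i$.

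Choose $\ell$ and $\zeta^i$ of norm at most one with $\chi(\ell)_i^2=\lambda_i$ and $\chi(\zeta^i)=\xi^i$, and let $w_j=(v_j,\ell,\zeta)$. Then $H(w_j)=J(v_j)$ and $\|\nabla_vH(w_j)\|\le\varepsilon_j$. Since $V\ge0$, we have $H(v_j,\cdot,\cdot)\le J(v_j)$ everywhere. So the remaining partial derivatives of $H$ vanish at $w_j$. As $\|w_j\|^2\le\|v_j\|^2+n+5$, the assertion follows from (7). □

In contrast to [20, Theorem 6], this condition is asymptotic. It needs neither (2) nor compactness of $Y$.

## 5. Equivalent min-max problem with a compact index set

The constraint of $(P_2)$ is degenerate, so a Lipschitz penalty for it need not be exact. By (6), the penalty becomes exact if $t$ is replaced by an increasing function of $t$ that is flat to the left of each point of $A_0$. We do not compute $A_0$. Instead, we let the index variables range over approximations of it.

**Theorem 6.** *Suppose that Assumption 2 holds. In time polynomial in $s$ one can construct circuits for a polynomial $\Phi$ and a polynomial map $\Gamma$ such that the ordinary problem*

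$$(P_3)\qquad\min_{(z,a)\in R^{n+2}\times R_{++}}\Psi(z,a),\qquad\Psi(z,a)=\sup_{\Gamma(\eta)\le0}\Phi(z,a,\eta),$$

*is equivalent to (P). The components of $\eta$ on which $\Phi$ depends are bounded on $\{\Gamma\le0\}$. Hence $\Psi$ is a maximum over a fixed compact set, the closure of the projection of $\{\Gamma\le0\}$ onto these components, and $\Psi$ is finite and locally Lipschitz.*

*Proof.* *Step 1: approximating the critical values.* The finite set $A=A_0\cup\{0\}$ has a short definition without parameters. By Lemma 2(iii), there is an exponent $E_1$ such that $A\subset[-2^{E_1},2^{E_1}]$ and distinct points of $A$ are at least $\delta=2^{-E_1}$ apart. The function

$$\mu(R)=\inf\big(\{1\}\cup\{e(w)\mid|H(w)|\le2^{E_1+1},\ \operatorname{dist}(H(w),A)\ge1/R\}\big)$$

is nonincreasing, and it is positive by the definition of $A_0$. Lemma 2(ii) gives an exponent $E_2$ with $\mu(R)\ge R^{-E_2}$ for all $R\ge2$.

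Consider the system

$$0\le\kappa\le\tfrac12,\qquad|\beta|\le2^{E_1+1},\qquad\beta\big(\beta-H(w)\big)=0,\qquad\beta^2\big(e(w)-\kappa^{2E_2}\big)\le0.\tag{8}$$

Let $D$ be the set of $(\beta,\kappa)$ for which (8) holds for some $w$. Then

$$\operatorname{dist}(\beta,A)\le\kappa\ \text{ on }D,\qquad A\times\{0\}\subset\operatorname{cl}D.\tag{9}$$

The first statement is clear if $\beta=0$. If $\beta\ne0$ and $\kappa=0$, then $\beta$ is a critical value of $H$. If $\beta\neq0$ and $\operatorname{dist}(\beta,A)>\kappa>0$, then $e(w)\ge\mu(1/\kappa)\ge\kappa^{E_2}>\kappa^{2E_2}$, contrary to (8).

For the second statement, note that $(0,0)\in D$. If $H(w_j)\to\alpha\in A_0$ and $e(w_j)\to0$, take $\beta_j=H(w_j)$ and $\kappa_j=e(w_j)^{1/(2E_2)}$.

*Step 2: flattening the objective.* Let $C=(2/\delta)^K$ and

$$h(b)=C\min_{0\le v\le1}\big(v^K+(b-v)^2\big),\qquad b\in R.$$

The function $h$ is convex, $h(0)=0$, and $h>0$ elsewhere. So $h$ is strictly increasing and unbounded on $[0,\infty)$.

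Taking $v=b$ for $b\le1$ and $v=0$ for $b>1$ shows that $h(b)\le Cb^K$ for $b\ge0$. One of $v$ and $|\delta-v|$ is at least $\delta/2$, so $h(\delta)\ge1\ge\delta$. By convexity, $h(b)\ge b$ for $b\ge\delta$.

Define

$$q(t)=\max_{\alpha\in A}\max\{t,\ \alpha-h(\alpha-t)\}.$$

Each inner maximum is strictly increasing on $(-\infty,\alpha]$ and equals $t$ on $[\alpha,\infty)$. So $q$ is continuous and strictly increasing, $q(t)\ge t$, and $q(t)\to-\infty$ as $t\to-\infty$. The two bounds on $h$ and the separation of the points of $A$ give

$$q(\alpha)=\alpha,\qquad q(t)\ge\alpha-C(\alpha-t)_+^K\qquad(\alpha\in A,\ t\in R).\tag{10}$$

We also have

$$q(t)=\max\Big\{t,\ \sup_{(\beta,\kappa)\in D}\big(\beta-\kappa-h(\beta+\kappa-t)\big)\Big\}.\tag{11}$$

The inequality "$\le$" follows from the second part of (9). For "$\ge$", take $(\beta,\kappa)\in D$ and $\alpha\in A$ with $|\beta-\alpha|\le\kappa$. If $t\le\alpha$, then $\beta+\kappa-t\ge\alpha-t\ge0$, so the term in (11) is at most $\alpha-h(\alpha-t)$. If $t>\alpha$, the term is at most $\beta-\kappa\le\alpha<t$.

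*Step 3: the problem.* Let $\eta=(\xi,v_1,v_2,\beta,\kappa,w)$. Let $\Gamma(\eta)\le0$ consist of $\xi\in B$, $v_1,v_2\in[0,1]$, and (8) with the positive denominators cleared. Put

$$\Phi=t+v_1\big[\beta-\kappa-t-Cv_2^K-C(\beta+\kappa-t-v_2)^2\big]+(C+a)\,\omega(z)\,G(z,\xi).$$

The exponents $N,K,E_1,E_2$ depend only on $s$. So the circuits for $\Phi$ and $\Gamma$ can be written down in polynomial time. The function $\Phi$ does not involve $w$, and all other components of $\eta$ are bounded. By (11),

$$\Psi(z,a)=q(t)+(C+a)\,\omega(z)V(z).$$

By (10), for every $\alpha\in A$,

$$\Psi(z,a)\ge\alpha\quad\text{wherever (6) holds}.\tag{12}$$

*Step 4: equivalence.* Let $(\hat z,\hat a)$ be a local minimizer of $(P_3)$. Then $V(\hat z)=0$, since otherwise decreasing $a$ would decrease $\Psi$. On $F$ we have $\Psi=q(t)$, and $q$ is strictly increasing. So $\hat z$ is a local minimizer of $(P_2)$. By Theorems 4 and 5, $\hat x$ is a local minimizer of (P) and $\hat t=\psi(\hat x)\in A$. Hence $\Psi(\hat z,\hat a)=q(\hat t)=\psi(\hat x)$.

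Conversely, let $\hat x$ be a local minimizer of (P). Lift it to a local minimizer $\hat z$ of $(P_2)$. Its value $\alpha=\psi(\hat x)$ lies in $A$, so $\Psi(\hat z,a)=\alpha$ for all $a>0$. By Lemma 4(i) and (12), $\Psi(z,a)\ge\alpha$ for $z$ near $\hat z$. This proves (E1).

If $\alpha^*=-\infty$, then $q(t)$ is unbounded below on $F$. Otherwise $\alpha^*\in A$ by Theorem 5. Then $\Psi\ge\alpha^*$ by Lemma 4(ii) and (12), while $\inf_Fq(t)=q(\alpha^*)=\alpha^*$. This proves (E2). □

The polynomials in Theorem 6 have small circuits but exponentially large degrees. The degrees can be bounded at the cost of more variables.

**Corollary 1.** *Suppose that Assumption 2 holds, and allow polynomially many additional decision variables. Then Theorem 6 holds with $\deg\Phi\le8$ and $\deg\Gamma\le2$, and with both written as lists of monomials with bounded integer coefficients.*

*Proof.* Write $4K^2=2^L$. Add decision variables $\gamma_1,\dots,\gamma_L\in R$, and put $\gamma_0=2+\|z\|^2$ and $d_i=(\gamma_{i-1}^2+1-\gamma_i)_+$. In $\Psi$, replace $\omega V$ by

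$$\Pi=\gamma_L^2V(z)+(1+t^2)\sum_{i=1}^Ld_i .$$

If all $d_i\le1$, then $\gamma_L\ge\omega(z)\ge1$, so $\Pi\ge\omega V$. This is the case near every zero of $\Pi$. If some $d_i>1$, then

$$q(t)+C\Pi\ge t+C(1+t^2)\ge C-1\ge\max A.$$

So (12) remains valid.

The zeros of $\Pi$ are the points with $z\in F$ and all $d_i=0$, and every $z\in F$ extends to such a point. Given a zero $(\hat z,\hat\gamma)$, the recursion $\gamma_i=\max\{\hat\gamma_i,\gamma_{i-1}^2+1\}$ extends $z\in F$ to a zero that depends continuously on $z$ and equals $(\hat z,\hat\gamma)$ at $\hat z$. Hence Step 4 applies with $\Pi$ in place of $\omega V$.

Write each positive part $d_i$ as a maximum over a new index variable in $[0,1]$. Since $Q$ is quadratic in $u$, the new integrand has degree at most seven in the decision variables. Its polynomially many coefficients are polynomials in the bounded index variables. They have circuits of polynomial size, obtained by expanding each gate in the decision variables up to degree seven.

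Finally, introduce one index variable for each gate of these circuits and of the circuits for $\Gamma$, and add the defining equation of the gate to the index constraints. The resulting $\Phi$ and $\Gamma$ have the stated form, and the index variables occurring in $\Phi$ remain bounded. □
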